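# Mean field inference has finitely many fixed points and converges under every update schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field approximations are computed by updating one marginal at a time. Known convergence proofs restrict either the model or the order of the updates. We show that, for discrete variables, neither restriction is needed. First, the mean field equations of every model have finitely many solutions, with no genericity assumption. Second, along any sequence of updates, the distance between two iterates is bounded by a fixed power of the decrease in free energy. The iterates therefore converge in every order, with or without a proximal term. The proofs rest on a transcendence theorem of Ax. Finiteness and convergence extend to conditionally Gaussian models, but convergence fails with two circle-valued variables. Finally, we show that a strong proximal term bounds temporary oscillations independently of the energy.

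## 1. Introduction

Variational inference replaces an intractable posterior $P$ by the closest member $Q$ of a simpler family. Mean field inference takes the product distributions as this family and minimizes $KL(Q\|P)$ one factor at a time (Koller and Friedman, 2009; Blei et al., 2017). Each update has a closed form and lowers the objective. The order of the updates is left to the implementation: it may be cyclic, random, or set by a priority queue.

A decreasing objective does not force the marginals to converge, since coordinate descent can loop forever (Powell, 1973). Baqué, Hours, Fleuret and Fua (2015) asked whether this happens in mean field inference. They added a proximal term and proved convergence in cyclic order, using the Łojasiewicz inequality as in Attouch et al. (2013). They also suggested that this term might prevent temporary oscillations.

The Łojasiewicz method also covers cyclic updates without a proximal term (Xu and Yin, 2013), and orders that revisit each variable at bounded intervals (Xu and Yin, 2017). It does not cover arbitrary orders, and it leaves open whether there can be a continuum of equivalent solutions. Finiteness for *generic* parameters follows from Sard's theorem, and was used for Hopfield networks by Koiran (1994). Forti and Tesi (2004) used the Łojasiewicz inequality to allow for non-isolated equilibria. Watanabe (2026) studies finiteness for belief propagation, whose equations are algebraic. Explicit rates for mean field are known under ferromagnetism (Koehler, 2019), log-concavity (Arnese and Lacker, 2024; Lavenant and Zanella, 2024), or contraction conditions (Bhattacharya et al., 2023; Caprio et al., 2026).

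Our contribution is to settle both finiteness and convergence for every discrete model. The mean field equations always have finitely many solutions (Theorem 8). Moreover, writing $G$ for the free energy, every run of the algorithm satisfies
$$\|q^t-q^s\|\le C\,\big(G(q^s)-G(q^t)\big)^{\gamma}\qquad(s\le t),$$
and hence converges (Theorem 10). The constants depend only on the size of the model and on a bound for the energy and the initial logits. They do not depend on the order of the updates or on the proximal weights.

The Łojasiewicz method cannot give this result. Its hypotheses on the objective hold in a model where the algorithm loops (Proposition 14). Its conclusion, finite length, can fail for six binary variables (Proposition 15). We also treat models with Gaussian variables (Theorem 13) and confirm the suggestion about temporary oscillations (Theorem 16).

Our main tool is the theorem of Ax (1971). Its use to constrain exponential equations is familiar in model theory (Zilber, 2002), but to our knowledge it has not been applied to mean field inference. The displayed inequality is a non-convex counterpart of results on unrestricted products of orthogonal projections (Amemiya and Ando, 1965; Kirchheim et al., 2009).

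The limit need not be a minimum. The constant $C$ is not explicit and $\gamma$ is small, so we do not claim a practical running time. Our method does not cover Dirichlet factors, whose updates involve the digamma function.

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm |
| $\nabla_iF$, $\nabla_SF$ | gradient in block $i$, or in the blocks of a set $S$ |
| $e^u$ | the vector $(e^{u_1},\dots,e^{u_n})$ |
| $\operatorname{diam}\Gamma$ | diameter of the image of a path $\Gamma$ |
| $a\asymp b$ | $a/b$ lies between two positive constants |

## 2. Variational inference problem

Let $X_i$ take values in $\{0,\dots,k_i\}$, with $k_i\ge1$, for $i=1,\dots,N$. Put $n=\sum_ik_i$. We absorb the priors into the energy and write
$$P(x)=e^{-\Psi(x)}/Z,\qquad 0\le\Psi\le B.$$
Interactions of any order are allowed.

A product distribution $Q$ is described by $q\in\mathbb R^n$, where $q_{ia}=Q(X_i=a)$ for $a\ge1$. We set $q_{i0}=1-\sum_{a\ge1}q_{ia}$, and let $\Delta$ be the open set where all these probabilities are positive. Up to a constant, $KL(Q\|P)$ equals
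$$G(q)=\Omega(q)+\sum_i\sum_{a\ge0}q_{ia}\log q_{ia},\qquad \Omega(q)=E_Q(\Psi(X)).$$
The polynomial $\Omega$ is affine in each block $q_i$, and
$$\partial\Omega/\partial q_{ia}=E_Q(\Psi\mid X_i=a)-E_Q(\Psi\mid X_i=0)\in[-B,B].$$

The *logits* are $u_{ia}=\log(q_{ia}/q_{i0})$, so that $q_{ia}=e^{u_{ia}}/(1+\sum_be^{u_{ib}})$. The Jacobian $D=\partial q/\partial u$ is block diagonal, with blocks $D_i=\operatorname{diag}(q_i)-q_iq_i^\top$, and $0\prec D\preceq I$. Since $\nabla G=u+\nabla\Omega(q)$, the critical points of $G$ are the solutions of the *mean field equations*
$$u=-\nabla\Omega(q).\tag{1}$$

All of them lie in
$$\Sigma=\{q\in\Delta:\ |u_{ia}|\le B\text{ for all }i,a\},$$
which is a product of compact convex polytopes.

## 3. Alternate minimization with an arbitrary schedule

**Schedule.** A *schedule* is any sequence $(i_t,\lambda_t)_{t\ge0}$ of indices $i_t\in\{1,\dots,N\}$ and weights $\lambda_t\ge0$. Our statements hold for every such sequence, so they cover random, adaptive and adversarial choices.

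**Update.** At step $t$, only block $i=i_t$ changes:
$$q_i^{t+1}=\arg\min_{q_i}\ \big\{G(q_1^t,\dots,q_i,\dots,q_N^t)+\lambda_t\,KL(q_i\|q_i^t)\big\}.$$
The first-order condition gives
$$u_i^{t+1}=\frac{\lambda_tu_i^t-\nabla_i\Omega(q^t)}{1+\lambda_t}=u_i^t-\frac{\nabla_iG(q^t)}{1+\lambda_t}.\tag{2}$$

The classical algorithm has $\lambda_t=0$. The algorithm of Baqué et al. (2015) uses the cyclic order and a constant $\lambda>0$. A *run* is a sequence $(q^t)$ generated by (2) from some $q^0\in\Sigma$. Any starting point in $\Delta$ is allowed after enlarging $B$.

## 4. Convergence of the algorithm

A schedule can freeze some variables for as long as it likes. We must therefore control the critical points of every restriction of $G$ to a subset of the variables.

### 4.1 A general convergence result

In this subsection and in Lemma 5, $\Sigma=\Sigma_1\times\dots\times\Sigma_N$ is any product of compact convex subsets of Euclidean spaces. Let $F$ be $C^1$ near $\Sigma$, with an $L$-Lipschitz gradient on $\Sigma$. For nonempty $S\subseteq\{1,\dots,N\}$, an *$S$-slice* is a subset of $\Sigma$ obtained by fixing the blocks outside $S$.

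**Definition 1 (Thin slices).** Let $c>0$ and $\mu\ge1$. The function $F$ has *$(c,\mu)$-thin slices* if, for every $S$, every continuous path $\Gamma$ in an $S$-slice satisfies
$$\max_\Gamma\|\nabla_SF\|\ge c\,(\operatorname{diam}\Gamma)^\mu.$$

**Definition 2 (Descent path).** Let $\kappa>0$. A continuous, piecewise $C^1$ path $x:[0,T]\to\Sigma$ is a *$\kappa$-descent path* if, wherever it is differentiable,
$$-\frac{d}{ds}F(x(s))\ge\kappa\sum_i\|\nabla_iF(x(s))\|\,\|\dot x_i(s)\|.\tag{3}$$

**Lemma 3.** *If $F$ has $(c,\mu)$-thin slices, then every $\kappa$-descent path satisfies*
$$F(x(0))-F(x(T))\ge c'\,(\operatorname{diam}x)^{2\mu^N},$$
*where $c'>0$ depends only on $c,\mu,\kappa,L,N$ and $\operatorname{diam}\Sigma$.*

*Proof.* Let $\delta=F(x(0))-F(x(T))$ and $\varepsilon_0=\operatorname{diam}x$. We may assume $\varepsilon_0>0$. Choose $c_1>0$ with
$$c_1(\operatorname{diam}\Sigma)^{\mu-1}\le\tfrac14,\qquad c_1\big(L+\sqrt N(1+L)\big)\le c\,2^{-\mu}.$$
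Set $\varepsilon_{j+1}=c_1\varepsilon_j^\mu$, so that $\varepsilon_{j+1}\le\varepsilon_j/4$. It suffices to prove $\delta\ge\kappa\varepsilon_N^2$. Suppose that this fails.

We construct subpaths $\Gamma_j$ and sets $J_j$ of $j$ blocks, for $0\le j\le N$, such that
$$\operatorname{diam}\Gamma_j\ge\varepsilon_j,\qquad\|\nabla_iF\|\ge\varepsilon_j\ \text{ on }\Gamma_j\text{ for all }i\in J_j.\tag{4}$$
Start with the whole path and $J_0=\emptyset$.

Assume (4) for some $j<N$, and let $S$ be the complement of $J_j$. By (3), the blocks of $J_j$ travel a total distance of at most $\delta/(\kappa\varepsilon_j)\le\varepsilon_{j+1}$ along $\Gamma_j$. Freeze them at their initial values. This gives a path in an $S$-slice that stays within $\varepsilon_{j+1}$ of $\Gamma_j$ at all times, so its diameter is at least $\varepsilon_j/2$.

Thinness and the Lipschitz bound now give a point $p$ of $\Gamma_j$ with
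$$\|\nabla_SF(p)\|\ge c(\varepsilon_j/2)^\mu-L\varepsilon_{j+1}\ge\sqrt N(1+L)\varepsilon_{j+1}.$$
Hence $\|\nabla_iF(p)\|\ge(1+L)\varepsilon_{j+1}$ for some $i\in S$.

Since $\operatorname{diam}\Gamma_j\ge4\varepsilon_{j+1}$, we can follow $\Gamma_j$ from $p$, forwards or backwards, until it first reaches distance $\varepsilon_{j+1}$ from $p$. Call this piece $\Gamma_{j+1}$. On it, $\|\nabla_iF\|\ge\varepsilon_{j+1}$. Thus (4) holds with $J_{j+1}=J_j\cup\{i\}$.

For $j=N$, all blocks belong to $J_N$. Integrating (3) along $\Gamma_N$ gives $\delta\ge\kappa\varepsilon_N^2$, a contradiction. ∎

### 4.2 Properties

**Isolated critical points.** We use two published results.

**(A)** (Ax, 1971, Theorem 3.) Let $v_1,\dots,v_r$, with $r\ge1$, be holomorphic germs at $0\in\mathbb C$. Suppose that no nontrivial $\mathbb Q$-linear combination of them is constant. Then $\mathbb C(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

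**(B)** (Khovanskii, 1991; Gabrielov, 1995; see Gabrielov and Vorobjov, 2004, Sections 3–4.) Consider $n$ equations $p_j(u,e^u)=0$ in $n$ unknowns, where the $p_j$ are real polynomials of degree at most $d$. The number of connected components of the real solution set is at most $2^{n^2}(2nd)^{O(n)}$. The same bound holds for the multiplicity of each isolated complex solution.

The first bound in (B) allows a component to be a curve or a surface. The next proposition excludes this.

**Proposition 4.** *Let $R=(R_1,\dots,R_n)$ consist of real rational functions whose denominators do not vanish on $(0,\infty)^n$. Then*
$$u=R(e^u)\tag{5}$$
*has finitely many real solutions, and each is isolated among the complex solutions.*

*Proof.* Suppose a real solution is not isolated. A complex analytic germ of positive dimension contains a nonconstant holomorphic arc through its base point. So (5) has a nonconstant holomorphic solution $u(t)$ near $t=0$.

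Renumber the coordinates so that $u_1,\dots,u_r$ form a basis of the $\mathbb Q$-span of all the $u_j$ modulo constants. Then $r\ge1$. Let $K=\mathbb C(e^{u_1},\dots,e^{u_r})$.

Each $u_j$ is a constant plus a rational combination of $u_1,\dots,u_r$. Some positive power of $e^{u_j}$ therefore lies in $K$, so $e^{u_j}$ is algebraic over $K$. By (5), each $u_j$ is also algebraic over $K$. Thus $K(u_1,\dots,u_r)$ has transcendence degree at most $r$, contradicting (A).

Every real solution is therefore its own connected component. Clearing denominators and applying (B) gives finiteness. ∎

**Thin slices.** We now make isolation quantitative, uniformly in a parameter.

**Lemma 5.** *Let $F(x;\psi)$ be real analytic near $\Sigma\times\mathcal K$, with $\mathcal K$ compact. Suppose that, whenever $\nabla_SF(\bar x;\psi)=0$ at a point of $\Sigma\times\mathcal K$, the point $\bar x_S$ is an isolated complex zero of $z\mapsto\nabla_SF(z,\bar x_{S^c};\psi)$.*

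*Then the functions $F(\cdot\,;\psi)$ have $(c,\mu)$-thin slices, with $c$ and $\mu$ independent of $\psi$. Any upper bound $\mu\ge1$ for the multiplicities of these zeros may be used.*

*Proof.* Fix $S$. Write $z=x_S\in\mathbb R^d$, $\tau=(x_{S^c},\psi)$ and $f(z,\tau)=\nabla_SF$. We first prove the estimate for paths near a given point $(\bar z,\bar\tau)$. If $f(\bar z,\bar\tau)\ne0$, it is immediate.

Otherwise, let $m$ be the multiplicity of $\bar z$. The map $(z,\tau)\mapsto(f(z,\tau),\tau)$ is locally an $m$-sheeted branched covering. So, for $(w,\tau)$ near $(0,\bar\tau)$, the equation $f(z,\tau)=w$ has $m$ complex solutions $z^{(1)},\dots,z^{(m)}$ near $\bar z$, counted with multiplicity. Moreover, the polynomials
$$W_j(T;w,\tau)=\prod_{k=1}^m\big(T-z_j^{(k)}\big)$$
have coefficients that are holomorphic in $(w,\tau)$ (Chirka, 1989, Chapter 1).

Since $W_j(z_j;f(z,\tau),\tau)=0$ and the coefficients are locally Lipschitz,
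$$|W_j(z_j;0,\tau)|\le C\|f(z,\tau)\|$$
on a neighborhood $U$ of $(\bar z,\bar\tau)$. We take $U$ of diameter at most $1$.

Consider a real path of diameter $\varepsilon$ in $U$, with $\tau$ fixed. Some coordinate $z_j$ sweeps an interval of length at least $\varepsilon/\sqrt d$. This interval contains a point at distance at least $\varepsilon/(2m\sqrt d)$ from all $m$ roots of $W_j(\cdot\,;0,\tau)$. At that point,
$$\|f\|\ge C^{-1}\big(\varepsilon/(2m\sqrt d)\big)^m.$$

Cover $\Sigma\times\mathcal K$ by finitely many such neighborhoods, for each $S$, and let $\mu$ be at least every exponent that occurs. By the Lebesgue number lemma, the thinness estimate holds with one constant for all paths of diameter at most some $\rho>0$. A path of larger diameter contains a subpath of diameter $\rho$. Since $\Sigma$ is bounded, decreasing $c$ covers these paths too. ∎

**Proposition 6.** *For every energy with $0\le\Psi\le B$, the function $G$ has $(c,\mu)$-thin slices. Here $c$ depends only on $n$ and $B$, and $\mu=2^{O(n^2)}$ depends only on $n$.*

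*Proof.* Apply Lemma 5 with the table of values of $\Psi$ as the parameter. The logits are local holomorphic coordinates. In them, $\nabla_SG=0$ has the form (5) on every slice, so its zeros are isolated by Proposition 4.

Multiply the equations by $\prod_{i\in S}(1+\sum_ae^{u_{ia}})$, which does not vanish near real points. They become polynomials of degree at most $N+1$ in $(u_S,e^{u_S})$. By (B), the multiplicities are at most $2^{O(n^2)}$. ∎

**Descent.**

**Lemma 7.** *Every finite part of a run is interpolated by a $\kappa$-descent path of $G$ in $\Sigma$, where $\kappa$ depends only on $n$ and $B$.*

*Proof.* Let $i=i_t$ and $r=\nabla_iG(q^t)$. For $0\le s\le1/(1+\lambda_t)$, put
$$u_i(s)=u_i^t-sr=(1-s)u_i^t-s\nabla_i\Omega(q^t).$$
The entries stay in $[-B,B]$. Since $\nabla_i\Omega$ does not depend on $q_i$, we have $\nabla_iG=(1-s)r$ and $\dot q_i=-D_ir$ along this path.

Choose $\kappa>0$ with $D\succeq\kappa I$ on $\Sigma$. Then
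$$-\frac{dG}{ds}=(1-s)\,r^\top D_ir\ge\kappa(1-s)\|r\|^2\ge\kappa\|\nabla_iG\|\,\|\dot q_i\|.$$
Concatenating these paths proves the lemma. ∎

### 4.3 Convergence

**Theorem 8 (Finiteness).** *For every energy $\Psi$, the mean field equations have finitely many solutions. Their number is at most $2^{O(n^2)}$, independently of $\Psi$ and $B$.*

*Proof.* Equation (1) has the form (5), so its solutions are isolated. The bound is (B) with $d=N+1$. ∎

**Remark 9.** Finiteness also holds for structured approximations. Let $Q_\eta(x)\propto e^{\eta\cdot T(x)}$ be any minimal exponential family on a finite set. The critical points of $KL(Q_\eta\|P)$ solve
$$\eta=-\operatorname{Cov}_\eta(T)^{-1}\operatorname{Cov}_\eta(T,\Psi).$$
The variables $u_x=\eta\cdot T(x)$ determine $\eta$ and satisfy a system of the form (5). The TAP equations and the logit equilibrium equations of any finite game also have that form.

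**Theorem 10 (Convergence).** *There are $\gamma=2^{-O(n^3)}$, depending only on $n$, and $C$, depending only on $n$ and $B$, with the following property. For every energy with $0\le\Psi\le B$, every schedule and every $q^0\in\Sigma$,*
$$\|q^t-q^s\|\le C\,\big(G(q^s)-G(q^t)\big)^\gamma\qquad\text{for all }s\le t.\tag{6}$$
*Consequently:*

*(i) The run converges to a point $\bar q\in\Sigma$.*

*(ii) If $\sum_{t:\,i_t=i}(1+\lambda_t)^{-1}=\infty$ for each $i$, then $\bar q$ is a critical point of $G$. For bounded weights, this only requires that each variable be updated infinitely often.*

*(iii) There are at most $(B+n)(C/\varepsilon)^{1/\gamma}$ non-overlapping time intervals $[s,t]$ with $\|q^t-q^s\|\ge\varepsilon$.*

*Proof.* On $\Sigma$, the Lipschitz constant of $\nabla G$ is bounded in terms of $n$ and $B$. Lemma 3, Proposition 6 and Lemma 7 therefore give (6), with $\gamma=1/(2\mu^N)$.

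The values $G(q^t)$ are nonincreasing and lie in $[-n,B]$. With (6), this proves (iii) and shows that the run is a Cauchy sequence, which proves (i).

For (ii), equation (2) gives
$$u_i^0-u_i^T=\sum_{t<T:\,i_t=i}\frac{\nabla_iG(q^t)}{1+\lambda_t}.$$
The left side is bounded, the coefficients have an infinite sum, and $\nabla_iG(q^t)\to\nabla_iG(\bar q)$. Hence $\nabla_iG(\bar q)=0$. ∎

To state a rate, divide time into consecutive *rounds* $[t_k,t_{k+1})$, in each of which every variable is updated at least once. Rounds may have unbounded length.

**Corollary 11.** *If the weights are bounded, then*
$$\sup_{t\ge t_k}\|q^t-\bar q\|=O(k^{-\gamma^2}).$$
*If also $\nabla^2G(\bar q)\succ0$, this quantity is $O(\tau^k)$ for some $\tau<1$.*

*Proof.* Let $g_k=G(q^{t_k})-G(\bar q)$. By (6), all iterates from $t_k$ to $t_{k+1}$ are within $C(g_k-g_{k+1})^\gamma$ of each other. When block $i$ is updated, $\|\nabla_iG(q^t)\|=(1+\lambda_t)\|u^{t+1}-u^t\|$. Both $u$ and $\nabla G$ are Lipschitz on $\Sigma$, so
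$$\|\nabla G(q^{t_k})\|\le C'(g_k-g_{k+1})^\gamma.\tag{7}$$

The inequality of Łojasiewicz (1965) states that $|G-G(\bar q)|^\theta\le C''\|\nabla G\|$ near $\bar q$, for some $\theta<1$. Thus $g_k\le\|\nabla G(q^{t_k})\|$ for large $k$, and (7) gives $g_k-g_{k+1}\ge c\,g_k^{1/\gamma}$. It follows that $g_k=O(k^{-\gamma/(1-\gamma)})$. Finally, (6) gives $\|q^t-\bar q\|\le Cg_k^\gamma$ for $t\ge t_k$.

If the Hessian is positive definite, $G$ is strongly convex on a small product neighborhood of $\bar q$. This neighborhood eventually contains the interpolated run. Its slices are thin with $\mu=1$, so (6) and (7) eventually hold with $\gamma=1/2$. Strong convexity also gives $g_k=O(\|\nabla G(q^{t_k})\|^2)$. Hence $g_k=O(g_k-g_{k+1})$, and $g_k$ decays geometrically. ∎

**Remark 12.** (a) Convergence persists under hard constraints, where $\Psi$ may equal $+\infty$, from any start with finite free energy. An update never shrinks the support of a factor, so the supports eventually stabilize. From then on, Theorem 10 applies to the model restricted to these supports.

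(b) Any sequence in $\Sigma$ with $\nabla G(q^t)\to0$ and $\|q^{t+1}-q^t\|\to0$ converges. Indeed, its cluster set is connected, and it is finite by Theorem 8. This applies to any stochastic or parallel scheme for which these two properties are known.

## 5. Continuous variables

We now add continuous variables whose factors have parameters $y\in Y$, where $Y\subseteq\mathbb R^m$ is open and semialgebraic. We include their entropy in $\Omega$ and write
$$G(q,y)=\Omega(q,y)+\sum_i\sum_{a\ge0}q_{ia}\log q_{ia}.$$

If these factors are Gaussian and the energy is polynomial in the continuous variables, then $\nabla\Omega$ is rational. Such a model can have a continuum of critical points, for example through the rotational symmetry of a factor model. Part (a) below shows that the discrete marginals cannot vary along it.

Call a model *conditionally Gaussian* if $\Psi(x,\xi)$ is quadratic in the continuous variables $\xi$, with a positive definite Hessian $H(x)$ for every $x$. Examples are Bayesian Gaussian mixtures and spike-and-slab regression, with known variances and mixing weights.

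**Theorem 13.** *(a) If $\nabla\Omega$ is rational, with denominators that do not vanish on $\Delta\times Y$, then $q$ takes finitely many values on the critical set of $G$.*

*(b) A conditionally Gaussian model has finitely many critical points. Its iterates converge under every schedule, from any $q^0\in\Delta$ and any nondegenerate Gaussian factors.*

*Proof of (a).* The critical set is real analytic, so it is a countable union of connected analytic manifolds. It is also definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure on $\mathbb R$, a countable definable set is finite. It therefore suffices to show that $q$ is constant on each analytic arc $(q(t),y(t))$ of critical points.

Suppose not. As in Proposition 4, choose a basis of the logits modulo constants, and divide it by a common denominator. This gives $u=c+Av$, where $c$ is constant, $A$ is an $n\times r$ integer matrix of rank $r\ge1$, and $v$ satisfies the hypothesis of (A).

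Put $w=e^v$. The field of germs $K=\mathbb R(v,w,y)$ contains $u$, $e^u$ and $q$. In this field,
$$\nabla\Omega(q,y)=(-u,0).\tag{8}$$

To an $\mathbb R$-derivation $\partial:K\to K$, associate the vectors $a=\partial v$ and $b=(\partial w_j/w_j)_j$. These pairs form a $K$-linear subspace $E\subseteq K^{2r}$. By (A), some $r+1$ of the elements $v_j,w_j$ are algebraically independent. A derivation can take arbitrary values on them, so $\dim E\ge r+1$.

The chain rule for rational functions gives $\partial u=Aa$ and $\partial q=DAb$. Apply $\partial$ to (8), and pair the result with $\partial'(q,y)$ for a second derivation $\partial'$:
$$\partial'(q,y)^\top\,\nabla^2\Omega\ \partial(q,y)=-a^\top Mb',\qquad M=A^\top DA.$$
The left side is symmetric in $\partial$ and $\partial'$. Hence the alternating form $a^\top Mb'-a'^\top Mb$ vanishes on $E$.

This form is nondegenerate on $K^{2r}$, because $M$ is positive definite at $t=0$. A subspace on which it vanishes has dimension at most $r$, a contradiction. ∎

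*Proof of (b).* Parametrize each Gaussian factor by its first and second moments. These range over a convex open set, and $E_Q\Psi$ is affine in them.

On any slice, the equations for the free Gaussian factors are explicit. Each precision matrix is a diagonal block of $E_QH(X)\succ0$, and the means solve a linear system whose matrix is a principal submatrix of $E_QH(X)$. These factors are thus rational functions of $q$, with denominators that do not vanish on $\Delta$. After substitution, any remaining equations have the form (5). Proposition 4 gives finiteness, and complex isolation on every slice.

For a Gaussian factor, equation (2) and the computation in Lemma 7 remain valid. The natural parameter replaces $u_i$, and the covariance of the sufficient statistics replaces $D_i$. In particular, $G$ does not increase along the interpolated run.

Since $\Psi\ge c\|\xi\|^2-C$, this keeps the Gaussian second moments bounded and the covariances bounded away from singularity. By (2), the logits then stay bounded too. So the path lies in a product of compact convex subsets of the parameter domains. There, the eigenvalues of $D$ are bounded above and below, and (3) holds for some $\kappa>0$.

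Lemmas 5 and 3 now give an inequality of the form (6), and convergence follows. ∎

Some restriction on the continuous variables is necessary.

**Proposition 14 (A Powell loop).** *There is a bounded polynomial energy in four binary and two circle-valued variables for which the classical algorithm fails to converge, under a schedule that updates every variable infinitely often.*

*Proof.* Let $\xi_1,\xi_2$ lie on the unit circle, with the uniform reference measure, and let $\sigma_1,\dots,\sigma_4\in\{-1,1\}$. With $e_1,e_2$ the standard basis of $\mathbb R^2$, set
$$-\Psi=J\,\xi_1\cdot\xi_2+\Big(\frac12+\frac{\xi_1\cdot e_1}4\Big)\sigma_1\sigma_2+\Big(\frac12+\frac{\xi_1\cdot e_2}4\Big)\sigma_3\sigma_4.$$

Write $m_j=E_Q\xi_j$, $s_j=E_Q\sigma_j$ and $h=(s_1s_2,s_3s_4)/4$. The circle updates are
$$m_1\leftarrow\Phi(Jm_2+h),\qquad m_2\leftarrow\Phi(Jm_1).$$
Here $\Phi(z)=\varphi(\|z\|)z/\|z\|$ is the mean of the density proportional to $e^{z\cdot\xi}$, and $\varphi$ increases from $0$ to $1$. Choose $J$ with $\varphi(J/2)\ge1/2$. A binary update replaces $s_j$ by $\tanh(as_{j'})$, where $j'$ is its partner and $a\in[1/4,3/4]$.

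Start with all $s_j>0$, and with $m_1,m_2$ in the open positive quadrant and of norm at least $1/2$. Every update preserves these conditions.

Alternating the updates of one binary pair sends its product to zero and leaves the other pair unchanged. We can thus bring the direction of $h$ as close as we like to $e_1$, or to $e_2$.

Next, alternate the two circle updates with $h$ fixed. Each pair of updates aligns $m_2$ with $m_1$, and multiplies the tangent of the angle between $m_2$ and $h$ by at most $J/(J+\|h\|)$. The direction of $m_1$ therefore approaches that of $h$.

Repeat these two phases, aiming alternately at $e_1$ and $e_2$. Then $m_1$ does not converge. ∎

In this example, the objective is analytic and strongly convex in each block of mean parameters, and the iterates stay in a compact set. These are the properties used in the cyclic convergence proofs.

## 6. Temporary oscillations

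The *length* of a run is $\sum_t\|q^{t+1}-q^t\|$. Theorem 10 bounds displacements, and it cannot be strengthened to bound the length. In the examples below, binary variables take values $\pm1$ and are described by their means. The classical update of a mean $x$ is $x\leftarrow\tanh(-\partial\Omega/\partial x)$.

**Proposition 15.** *There is a model with six binary variables and a classical run of infinite length that updates every variable infinitely often.*

*Proof.* Take
$$-\Omega=xx'+yy'+zz'\Big(\frac12+\frac{x(y-y')}8\Big).$$
Put $\varepsilon=zz'/8$ and $h=\varepsilon(y-y')$. At the start of stage $k\ge1$, we maintain $\{y,y'\}=\{p_{k-1},p_k\}$, with
$$\tfrac14p_{k-1}^3\le p_{k-1}-p_k\le\tfrac12p_{k-1}^3,\qquad \tfrac1{25}p_k^2\le\varepsilon\le p_k^2.\tag{9}$$
Start from $x=x'=0$, a small $y=p_0>0$, $y'=p_1=p_0-p_0^3/3$, $z=4p_1$ and $z'=2p_1$. Each stage has three steps.

1. Alternate $x'\leftarrow\tanh x$ and $x\leftarrow\tanh(x'+h)$. The composed map is increasing and has a unique fixed point $x_*$, given by $\operatorname{artanh}x_*-\tanh x_*=h$. So $x$ tends to $x_*$. Stop when $x/x_*\in[1/2,2]$. Then $x$ has the sign of $y-y'$, and $|x|\asymp|h|^{1/3}\asymp p_k^{5/3}$.

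2. Update the larger of $y$ and $y'$. Its new value is
$$p_{k+1}=\tanh(p_k\pm\varepsilon x)=p_k-p_k^3/3+O(p_k^{11/3}).$$
The first part of (9) is preserved if $p_0$ is small enough.

3. Update $z$ and $z'$ in turn, always taking the larger one, for as long as $\varepsilon>p_{k+1}^2$. Each new value is between $1/5$ and $3/4$ times the other one. Each update therefore multiplies $\varepsilon$ by a factor in $[1/25,9/16]$, which restores the second part of (9).

By (9), $p_k\asymp k^{-1/2}$. In particular $\varepsilon\to0$, so $z$ and $z'$ are updated infinitely often. The mean $x$ changes sign at every stage, with $|x|\asymp k^{-5/6}$. These amplitudes have an infinite sum. ∎

The proximal term is thus not needed for convergence. It does have the other effect suggested by Baqué et al. (2015).

**Theorem 16.** *Consider the cyclic order with a constant weight $\lambda$.*

*(a) For $\lambda=0$ and any $K$, there is a run on four binary variables in which one marginal switches between below $0.01$ and above $0.99$ in each of the first $K$ sweeps.*

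*(b) If $\lambda\ge20(1+nB)$, every run has length at most a constant that depends only on $n$.*

*Proof of (a).* Take
$$\Omega=-yy'/2+\beta\big[(1-xx')y+(1+xx')y'\big].$$
Start from $x=x'=\tanh\beta$ and $y=y'=1/2$. In the order $y,x,y',x'$, a sweep reads
$$y\leftarrow\tanh\big(y'/2-\beta(1-xx')\big),\qquad x\leftarrow\tanh\big(\beta x'(y-y')\big),$$
$$y'\leftarrow\tanh\big(y/2-\beta(1+xx')\big),\qquad x'\leftarrow\tanh\big(\beta x(y-y')\big).$$

Let $\beta\to\infty$. Suppose that, at the start of a sweep, $1-xx'$ is exponentially small in $\beta$ and $y'$ has a positive limit. Then $y$ acquires a strictly smaller positive limit. Hence $x$ changes sign and $1+xx'$ becomes exponentially small.

Next, $y'$ acquires a positive limit strictly below that of $y$. Hence $x'$ changes sign, and the hypothesis is restored. Induction over $K$ sweeps proves (a) for large $\beta$. ∎

*Proof of (b).* We compare the run with a curve of least slope, following Kurdyka (1998) and D'Acunto and Kurdyka (2006). Put $\|v\|_q^2=v^\top D(q)v\le\|v\|^2$.

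Consider a sweep that starts at $q$ and changes the logits by $d$. By (2), the entries of $d$ are at most $2B/(1+\lambda)\le1/10$ in absolute value.

Let $q'$ have logits $u_i+s_id_i$, with $s_i\in[0,1]$. Its probabilities are within a factor $e^{1/5}$ of those of $q$. The quantity $\|v\|_q^2$ is a sum of variances, and a variance is a minimum of expected squares. So $\|\cdot\|_q$ and $\|\cdot\|_{q'}$ are within a factor $e^{1/10}$. Integrating along the segment of logits gives $\|q'-q\|\le e^{1/10}\|d\|_q$.

Let $q(s)$ have logits $u+sd$, for $0\le s\le1$. Let $q^{(i)}$ be the iterate just before block $i$ is updated. By (2),
$$\nabla_iG(q(s))+(1+\lambda)d_i=sd_i+\nabla_i\Omega(q(s))-\nabla_i\Omega(q^{(i)}).$$
The entries of $\nabla^2\Omega$ are at most $2B$ in absolute value, so each entry of $\nabla\Omega$ is $2B\sqrt n$-Lipschitz. Therefore
$$\|\nabla G+(1+\lambda)d\|_{q(s)}\le(1+4e^{1/5}nB)\|d\|_{q(s)}\le\tfrac14(1+\lambda)\|d\|_{q(s)}.$$
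Since $\dot q=Dd$ and $\|\dot q\|\le\|d\|_{q(s)}$, this implies
$$-\frac{dG}{ds}\ge\tfrac12\|\nabla G\|_{q(s)}\,\|\dot q\|.\tag{10}$$

For $g\in G(\Sigma)$, let $\phi(g)$ be the minimum of $\|\nabla G(q)\|_q$ on $\{q\in\Sigma:G(q)=g\}$, attained at $p(g)$. This problem is definable in the real exponential field, jointly in $(g,\Psi,B)$. Definable choice and $C^1$ cell decomposition (van den Dries, 1998) let us choose $p$ with the following property. Apart from finitely many points, $G(\Sigma)$ is a union of at most $M$ intervals, on each of which all the $p_{ia}$, $a\ge0$, are $C^1$ and monotone. Here $M$ depends only on $n$.

Differentiate $G(p(g))=g$ and apply the Cauchy–Schwarz inequality:
$$\frac1{\phi(g)}\le\big(p'^\top D^{-1}p'\big)^{1/2}=\Big(\sum_{i,\,a\ge0}\frac{(p_{ia}')^2}{p_{ia}}\Big)^{1/2}\le\sum_{i,\,a\ge0}\big|(2\sqrt{p_{ia}})'\big|.$$
There are at most $2n$ terms, so $\int dg/\phi(g)\le4nM$.

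By (10), the paths $q(s)$ of all sweeps have total length at most $2\int dg/\phi(g)\le8nM$. Counting the $N$ updates of each sweep separately multiplies this bound by at most $\sqrt N$. ∎

## 7. Conclusion

Discrete mean field inference has finitely many fixed points, and no schedule can make it loop. The reason is that an algebraic interaction cannot balance the logarithm in the entropy along a curve, even when some variables are frozen. Analyticity alone does not suffice, as the example with circle-valued variables shows. A proximal term is unnecessary for convergence, but a strong one bounds the total oscillation independently of the energy.

Two questions remain. The first is whether finiteness holds with Dirichlet factors, as in latent Dirichlet allocation; our proof would need an analogue of Ax's theorem for the digamma function. The second is whether the constant in (6) can be taken polynomial in $B$.
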